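\documentclass{amsart}

\usepackage{mathtools,amssymb,enumitem,float}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hyp}{\mathbb{H}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Pyr}{\mathcal{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ObsDiam}{ObsDiam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}

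\title[Hyperbolic measures without symmetry]{Hyperbolic Measures without Symmetry: Filtrations, Pyramid Limits, and the Effective Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{metric measure space, pyramid, Gromov hyperbolic space, filtration, exchangeable ultrametric, log-concave measure}
\subjclass[2020]{Primary 53C23; Secondary 60G09, 28A33}

\begin{document}

\begin{abstract}
We determine all weak pyramid limits of $\delta_n$-hyperbolic metric measure spaces with $\delta_n\to0$, with no assumption on the measures. They are the pyramids generated by a filtered probability space and a real random variable, and all of them occur in rescaled hyperbolic planes. For measures concentrating near a sphere, the limits are classified by the laws of dissociated exchangeable ultrametrics. For arbitrary measures on Hadamard manifolds of curvature at most $-1$, under vanishing rescaling, we deduce a necessary and sufficient condition for convergence to the pyramid of all spaces with a given finite diameter bound. It contains Yokota's pyramid limit for radial measures on real hyperbolic space. We extend that limit to complex and quaternionic hyperbolic spaces, replace radiality in the real case by an optimal entropy bound, and treat wrapped centered log-concave measures of diverging effective rank.
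\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In Gromov's approach to measure concentration, a space is studied through its Lipschitz images \cite{gromov,shioya}. An \emph{mm-space} is a complete separable metric space with a Borel probability measure. It \emph{dominates} another one if some $1$-Lipschitz map between the supports carries the first measure to the second. The spaces dominated by $X$ form its pyramid $\Pyr(X)$. We write $sX$ for $X$ with all distances multiplied by $s$.

A general \emph{pyramid} is a nonempty family of mm-spaces that is directed, downward closed, and closed for the box distance $\Box$. Under weak, that is Painlev\'e--Kuratowski, convergence, pyramids form a compact metrizable space \cite[Chapter~6]{shioya}. Thus every sequence of mm-spaces has limit points, and the problem is to identify them. A basic example is the pyramid $\Pyr_{\le D}$ of spaces whose diameter does not exceed $D$.

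Yokota \cite[Theorem~1.1]{yokota} obtained this limit in real hyperbolic space. Let $X_n$ be $\Hyp^n$ with a rotation-invariant measure, let $\mathbf R_n$ be the distance of a random point from the origin, and let $s_n\to0$. He proved that $\Pyr(s_nX_n)\to\Pyr_{\le2a_+}$, where $a_+=\max\{a,0\}$, provided that deterministic radii $\rho_n$ satisfy
\begin{gather}
s_n(\mathbf R_n-\rho_n)\longrightarrow0\quad\text{in probability},\label{eq:S}\\
s_n\log\frac{\sinh\rho_n}{\sqrt n}\longrightarrow a\in[-\infty,+\infty).\label{eq:Y}
\end{gather}
He calls the quantity in \eqref{eq:Y} the effective radius. We keep the vanishing scale and remove the three structural hypotheses: rotation invariance, concentration near a shell, and constant curvature.

New limits appear as soon as the symmetry is dropped. On the sphere of radius $\log n$ in $\Hyp^n$, spread mass $1/2$ uniformly over each of the two sets of directions $\{\xi_1=\pm1/2\}$, and take $s_n=1/\log n$. Each half converges to $\Pyr_{\le1}$ by Yokota's theorem, while the distance between the halves tends to $2$. A limit therefore contains two equally weighted points at distance $2$, but no three points at mutual distance $2$. It is not of the form $\Pyr_{\le D}$.

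Our first theorem says exactly when the limit has that form. Let $M_n$ be a complete simply connected Riemannian manifold of any dimension at least two, with sectional curvature at most $-1$. Fix any point $o_n$ and any Borel probability measure $\mu_n$ on $M_n$, and put $X_n\coloneqq(M_n,d,\mu_n)$. For $\xi\in\partial M_n$, let $t\mapsto\xi(t)$ be the unit speed ray from $o_n$ to $\xi$. The boundary carries Bourdon's visual metric \cite{bourdon}
\[ \varrho(\xi,\eta)\coloneqq\lim_{t\to\infty}\exp\bigl(\tfrac12d(\xi(t),\eta(t))-t\bigr)\le1, \]
which for $\Hyp^n$ is $|\xi-\eta|/2$ on $\Sph^{n-1}$. Write a point of law $\mu_n$ as $\bxi_n(\mathbf R_n)$, drawing the direction from any law when $\mathbf R_n=0$. Let $\nu_n$ be the law of $\bxi_n$, and put $\Theta_n\coloneqq(\partial M_n,\varrho,\nu_n)$. The observable diameter $\ObsDiam(\Theta_n;-\kappa)$ is the supremum, over real $1$-Lipschitz functions $f$, of the least length of an interval of $f_*\nu_n$-mass at least $1-\kappa$. Put $\log_+x\coloneqq\log\max\{x,1\}$.

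\begin{thm}[Criterion for a diameter-bounded limit]\label{thm:main}
Let $s_n>0$ tend to zero, and let $a\in[0,+\infty)$. Then $\Pyr(s_nX_n)\to\Pyr_{\le2a}$ weakly if and only if there are $\rho_n\ge0$ that satisfy \eqref{eq:S} and
\begin{equation}\label{eq:A}
s_n\log_+\bigl(\sinh\rho_n\cdot\ObsDiam(\Theta_n;-\kappa)\bigr)\longrightarrow a
\qquad\text{for every }\kappa\in(0,1).
\end{equation}
In that case \eqref{eq:A} holds for every sequence $(\rho_n)$ satisfying \eqref{eq:S}.
\end{thm}

For uniform directions in $\Hyp^n$ the observable diameter has order $n^{-1/2}$, and sufficiency is Yokota's pyramid limit. No independence between radius and direction is assumed, and shell concentration turns out to be necessary, about every choice of base points. Table~\ref{tab:radius} lists three families for which we evaluate \eqref{eq:A}. In it, $H_n$ is the entropy of $\nu_n$ relative to the uniform law, and $\Sigma_n$ is the covariance matrix. The entropy condition is optimal (Theorem~\ref{thm:entropy}). At the scale $s_n=1/n$ it admits all angular densities bounded by $e^{o(n^2)}$.

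\begin{table}[H]
\centering\small
\begin{tabular}{@{}p{0.33\textwidth}p{0.43\textwidth}p{0.16\textwidth}@{}}
\hline
Family & Hypotheses & $N_n$\\
\hline
Arbitrary measures on $\Hyp^n$ & \eqref{eq:S}, $s_n(\log(1+H_n)+H_n/n)\to0$ & $n$\\
Complex or quaternionic hyperbolic $n$-space & \eqref{eq:S}, $\nu_n$ uniform & $n$\\
Wrapped centered log-concave measures on $\Hyp^n$ & $N_n\to\infty$, $\rho_n=\sqrt{\tr\Sigma_n}$ & $\tr\Sigma_n/\|\Sigma_n\|$\\
\hline
\end{tabular}
\caption{In each row, $s_n\to0$ and $s_n\log_+(\sinh\rho_n/\sqrt{N_n})\to a<\infty$ give the limit $\Pyr_{\le2a}$.}
\label{tab:radius}
\end{table}

We derive Theorem~\ref{thm:main} from a description of all limits. A \emph{filtration with height} $\FF$ consists of a probability space $(\Omega,\F,\PP)$, an increasing family $(\F_t)_{t\in\R}$ of sub-$\sigma$-algebras, and a real random variable $\tau$. Finitely many events $E_i\in\F_{t_i}$ define a measured tree, which branches at level $t_i$ according to $E_i$ and carries the outcome $\omega$ at level $\tau(\omega)$. These trees generate a pyramid $\Pyr(\FF)$; see Definition~\ref{def:tree}. Hyperbolicity is meant in Gromov's four-point sense, so the spaces below need not be geodesic.

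\begin{thm}[All limits]\label{thm:all}
For a pyramid $\mathcal Q$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\mathcal Q$ is the weak limit of $\Pyr(Y_n)$ for some $\delta_n$-hyperbolic mm-spaces $Y_n$ with $\delta_n\to0$.
\item $\mathcal Q=\Pyr(\FF)$ for some filtration with height $\FF$.
\item For every positive sequence $s_n\to0$, there are probability measures $\mu_n$ on $\Hyp^2$ such that $\Pyr(\Hyp^2,s_nd,\mu_n)\to\mathcal Q$.
\end{enumerate}
\end{thm}

The filtration is constructed from the sequence in Section~\ref{sec:cuts}. It is not unique, but for shells there is a complete invariant. By a \emph{random ultrametric} we mean a symmetric random array $\bD=(\bD_{ij})_{i,j\ge1}$ in $[0,+\infty]$, with zero diagonal, such that $\bD_{ik}\le\max\{\bD_{ij},\bD_{jk}\}$. It is \emph{exchangeable} if its law is invariant under permutations of the indices, and \emph{dissociated} if its restrictions to disjoint index sets are independent. For an mm-space $Y$, let $\bD^Y$ be the distance matrix of an infinite independent sample. For any random array $\bD$, put
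\[ \Pyr_{\le\bD}\coloneqq\{Y\mid \bD^Y\le\bD\text{ entrywise under some coupling}\}. \]
If all off-diagonal entries equal a constant $D$, this is $\Pyr_{\le D}$.

\begin{thm}[Classification of shell limits]\label{thm:shell}
Let $Y_n$ be $\delta_n$-hyperbolic mm-spaces with $\delta_n\to0$. Suppose that $d(o_n,\cdot)-c_n\to0$ in measure for some $o_n\in Y_n$ and $c_n\in\R$. Then every subsequential weak limit of $\Pyr(Y_n)$ equals $\Pyr_{\le\bD}$ for a dissociated exchangeable random ultrametric $\bD$, which is unique in law. Every such $\bD$ arises in this way, even with $Y_n$ a rescaled hyperbolic plane.
\end{thm}

The closest earlier results concern measures with independent radial and angular parts. Esaki, Kazukawa and Mitsuishi \cite{ekm} proved that cones of fixed curvature depend continuously on the base pyramid and the radial law. For beta measures on the Poincar\'e ball, Yokota \cite{beta} found a railway pyramid and a sharp criterion for the limit $\Pyr_{\le1}$ within that family. The railway pyramid is $\Pyr(\FF)$ when $\tau$ is a shifted exponential variable and $\F_t$ jumps at $t=0$ from the trivial $\sigma$-algebra to an atomless one independent of $\tau$. His reduction of an observable to finitely many branches is a forerunner of Theorem~\ref{thm:limit}. Gigli, Suzuki and Vincini \cite{gsv} represent every pyramid by an extended mm-space; Theorem~\ref{thm:all} singles out those that come from vanishing hyperbolicity.

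Tree structures are also known for limits of sampled distances; see Elek and Tardos \cite{et}, Chatterjee and Sloman \cite{cs}, and, for exchangeable ultrametrics, Gufler \cite{gufler}. Sampling does not determine the pyramid. In the example above all sampled distances tend to $2$, whereas $\bD_{ij}$ is $1$ within a half and $2$ across the halves. The use of ultraproducts for Lipschitz observables follows Elek \cite{elek}.

The main step is a cutting lemma. Two sets whose Gromov products are at most $t$ can be enlarged until they cover almost all the mass, while the products stay below $t+o(1)$. Such cuts form the $\sigma$-algebra $\F_t$, and finitely many of them recover any observable up to a small error. Sections~\ref{sec:trees} and~\ref{sec:cuts} carry this out and prove Theorem~\ref{thm:all}. Section~\ref{sec:shell} deduces Theorems~\ref{thm:shell} and~\ref{thm:main} by studying the atoms of $\F_t$. The last two sections establish Table~\ref{tab:radius} and a phase transition.

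\section{Filtrations and their trees}\label{sec:trees}

Measures need not have full support, and an mm-space is replaced by its support when pyramids are formed. Give $B^N_R\coloneqq[-R,R]^N$ the maximum norm. The \emph{measurements} of a pyramid $\mathcal Q$ are the probability measures $\lambda$ on these cubes with $(B^N_R,\lambda)\in\mathcal Q$. For fixed $N$ and $R$ they form a compact set for the Prokhorov distance. Pyramids converge weakly if and only if all these sets converge in the Hausdorff distance \cite[Lemma~3.6]{os}. In particular, a pyramid is determined by its measurements.

We also use these facts from \cite{shioya}. The box metric is separable. Weak convergence of measures on a fixed space implies box convergence. Every mm-space is a box limit of its $1$-Lipschitz images in cubes. Box convergence implies convergence in law of distance matrices. Two sequences at vanishing box distance have the same pyramid limits.

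\begin{lem}[McShane extension with an error]\label{lem:ext}
Let $S$ be a nonempty set and $Y$ a metric space. Suppose that $p\colon S\to Y$ and $g\colon S\to B^N_R$ satisfy $\|g(v)-g(w)\|\le d(p(v),p(w))+\eta$ for all $v,w$. Then there is a $1$-Lipschitz map $G\colon Y\to B^N_R$ with $\|G\circ p-g\|\le\eta$.
\end{lem}

\begin{proof}
Take $G_i(y)\coloneqq\inf_v\{g_i(v)+d(y,p(v))\}$, truncated to $[-R,R]$.
\end{proof}

\begin{defn}[The pyramid of a filtration with height]\label{def:tree}
A \emph{list} for $\FF$ is a finite sequence $\sE=(E_i,t_i)_{i=1}^m$ with $E_i\in\F_{t_i}$. For $z,z'\in\{0,1\}^m$, put $b_\sE(z,z')\coloneqq\min\{t_i\mid z_i\ne z_i'\}$, with $\min\emptyset=+\infty$. The pseudometric
\[ d_\sE\bigl((z,u),(z',u')\bigr)\coloneqq u+u'-2\min\{u,u',b_\sE(z,z')\} \]
on $\{0,1\}^m\times\R$ glues $2^m$ lines along half-lines to form a real tree. Let $T_\sE$ be this tree with the law of
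\[ p_\sE\coloneqq\bigl((\mathbf 1_{E_i})_{i=1}^m,\tau\bigr). \]
We regard $b_\sE$ and $d_\sE$ also as functions on $\Omega\times\Omega$. Define $\Pyr(\FF)$ as the box closure of $\bigcup_\sE\Pyr(T_\sE)$.
\end{defn}

Lengthening a list produces a dominating tree. By separability, a single increasing sequence of lists $\sE_k$ gives the same closure. Hence $\Pyr(T_{\sE_k})\to\Pyr(\FF)$, and $\Pyr(\FF)$ is a pyramid. Its measurements are the limits of measurements of the trees $T_\sE$.

\begin{prop}[Realization in the hyperbolic plane]\label{prop:plane}
For every $\FF$ and every positive sequence $s_n\to0$, there are measures $\mu_n$ on $\Hyp^2$ with $\Pyr(\Hyp^2,s_nd,\mu_n)\to\Pyr(\FF)$. If $\tau=0$, each $\mu_n$ can be taken within unscaled distance $1$ of a circle.
\end{prop}

\begin{proof}
Fix a list, ordered so that $t_1\le\dots\le t_m$. Map $\{0,1\}^m\times\R$ to the upper half-plane by
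\[ (z,u)\longmapsto\Bigl(\sum_i3^{-i}z_ie^{-t_i/s},\ e^{-u/s}\Bigr). \]
If $z$ and $z'$ first differ at $i$, the horizontal coordinates differ by between $\frac12$ and $\frac32$ times $3^{-i}e^{-t_i/s}$. Since
\[ \cosh d\bigl((x,y),(x',y')\bigr)=\frac{(x-x')^2+y^2+y'^2}{2yy'}, \]
the pullback of $sd$ differs from $d_\sE$ by at most $C_ms$. With the image of the law of $p_\sE$, the plane $(\Hyp^2,sd)$ is thus within box distance $C_ms$ of $T_\sE$. Apply this to $\sE_{k_n}$ with $k_n\to\infty$ slowly.

If $\tau=0$, the support is a finite subset of a horizontal line. Its distances from a point sufficiently far above that line differ by less than $1$.
\end{proof}

\section{Cuts and the limit filtration}\label{sec:cuts}

For a $1$-Lipschitz function $h$ on a metric space, put
\[ (x|y)\coloneqq\tfrac12\bigl(h(x)+h(y)-d(x,y)\bigr),\qquad (A|B)\coloneqq\sup_{x\in A,\,y\in B}(x|y), \]
with $\sup\emptyset=-\infty$. Then $(x|y)\le\min\{h(x),h(y)\}$. We call $h$ a \emph{$\delta$-height} if
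\begin{equation}\label{eq:hyp}
(x|z)\ge\min\{(x|y),(y|z)\}-\delta\qquad\text{for all }x,y,z.
\end{equation}
Adding a constant to $h$ preserves this property. A space is $\delta$-hyperbolic if every function $d(o,\cdot)$ is a $\delta$-height.

The next lemma combines Gromov's chain inequality \cite{hypgroups} with the region-growing argument familiar from graph partitioning \cite{lr}.

\begin{lem}[Cutting lemma]\label{lem:cut}
Let $(Y,d,\mu)$ be an mm-space with a $\delta$-height, and let $A,B$ be disjoint Borel sets with $(A|B)\le t$. For every integer $m\ge1$, there are disjoint Borel sets $A'\supset A$ and $B'\supset B$ with
\[ \mu(A'\cup B')\ge1-2^{-m},\qquad (A'|B')\le t+m\delta. \]
\end{lem}

\begin{proof}
Put $A_0\coloneqq A$ and
\[ A_{j+1}\coloneqq A_j\cup\{y\mid (x|y)>t+m\delta\text{ for some }x\in A_j\}. \]
Each step adds an open set, so these sets are Borel. Induction on $m$ in \eqref{eq:hyp} gives
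\[ (x_0|x_k)\ge\min_{1\le i\le k}(x_{i-1}|x_i)-m\delta\qquad(1\le k\le2^m). \]
Every point of $A_{2^m}\setminus A$ therefore has product greater than $t$ with some point of $A$. Hence $A_{2^m}\cap B=\emptyset$. Choose $j<2^m$ with $\mu(A_{j+1}\setminus A_j)\le2^{-m}$, and take $A'\coloneqq A_j$ and $B'\coloneqq Y\setminus A_{j+1}$.
\end{proof}

Fix a free ultrafilter $\U$ on the positive integers. ``For most $n$'' means for all $n$ in a member of $\U$. In a compact metric space, the limits along free ultrafilters are exactly the subsequential limits.

For mm-spaces $(Y_n,d,\mu_n)$, let $(\Omega,\F,\PP)$ be their ultraproduct with the Loeb measure \cite{loeb}. Borel sets $A_n\subset Y_n$ define an event $[A_n]$ of probability $\lim_\U\mu_n(A_n)$, and every event agrees with one of these up to a null set. Borel maps $f_n$ into a fixed compact metric space have a measurable limit $\lim_\U f_n$, whose law is $\lim_\U(f_n)_*\mu_n$. Consequently, the measurements of $\lim_\U\Pyr(Y_n)$ are exactly the laws of the maps $\lim_\U f_n$ with $f_n\colon Y_n\to B^N_R$ $1$-Lipschitz.

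We use the usual diagonal principle. If each of countably many properties holds for most $n$, there are $k_n$ with $\lim_\U k_n=\infty$ such that the first $k_n$ properties hold at $n$, for most $n$.

Suppose now that $h_n$ is a $\delta_n$-height on $Y_n$ and that $\delta_n\to0$. Let $\F_t$ consist of the events $E$ for which there are disjoint Borel sets $A_n,B_n\subset Y_n$ with
\begin{equation}\label{eq:Ft}
[A_n]=E\ \text{ and }\ [B_n]=\Omega\setminus E\ \text{ up to null sets},\qquad \lim_\U(A_n|B_n)\le t.
\end{equation}

\begin{lem}[Separation by events]\label{lem:sep}
The families $\F_t$ are $\sigma$-algebras increasing in $t$. If disjoint Borel sets $A_n,B_n$ satisfy $\lim_\U(A_n|B_n)\le t$, then some event of $\F_t$ contains $[A_n]$ and is disjoint from $[B_n]$.
\end{lem}

\begin{proof}
Monotonicity, $\Omega\in\F_t$, and closure under complements are immediate. If $(A_n,B_n)$ and $(A_n',B_n')$ represent two events as in \eqref{eq:Ft}, then $(A_n\cap A_n',B_n\cup B_n')$ represents their intersection.

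Let $E^k\in\F_t$, represented by $(A_n^k,B_n^k)$, converge in measure to $E=[C_n]$. For each $k$ and most $n$, we have $(A_n^k|B_n^k)\le t+1/k$ and
\[ \mu_n(A_n^k\triangle C_n)+\mu_n\bigl(B_n^k\triangle(Y_n\setminus C_n)\bigr)\le2\PP(E^k\triangle E)+1/k. \]
The diagonal principle gives $E\in\F_t$. An algebra closed under limits in measure is a $\sigma$-algebra.

For the last assertion, apply Lemma~\ref{lem:cut} with $m_n\to\infty$ and $m_n\delta_n\to0$, and take the event $[A_n']$.
\end{proof}

\begin{thm}[Identification of the limit]\label{thm:limit}
Let $h_n$ be a $\delta_n$-height on $Y_n$, with $\delta_n\to0$. Suppose that $\tau\coloneqq\lim_\U h_n$ is almost surely finite, and let $\FF$ consist of \eqref{eq:Ft} and $\tau$. Then
\[ \lim_\U\Pyr(Y_n)=\Pyr(\FF). \]
\end{thm}

\begin{proof}
We compare measurements. First let $\sE$ be a list and let $g\colon T_\sE\to B^N_R$ be $1$-Lipschitz. Represent $E_i$ by $(A_{i,n},B_{i,n})$. The set $S_n\coloneqq\bigcap_i(A_{i,n}\cup B_{i,n})$ has limit mass one. On it, put
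\[ p_n(x)\coloneqq\bigl((\mathbf 1_{A_{i,n}}(x))_i,h_n(x)\bigr). \]
There are $\eta_n\ge0$ with $\lim_\U\eta_n=0$ such that $(x|y)\le t_i+\eta_n$ whenever the $i$th indicators of $x,y\in S_n$ differ. Since also $(x|y)\le\min\{h_n(x),h_n(y)\}$,
\[ d_\sE(p_n(x),p_n(y))\le d(x,y)+2\eta_n. \]
Lemma~\ref{lem:ext} gives $1$-Lipschitz maps $f_n\colon Y_n\to B^N_R$ within $2\eta_n$ of $g\circ p_n$ on $S_n$. Then $\lim_\U f_n=g\circ p_\sE$ almost surely. So every measurement of $\Pyr(\FF)$ is one of $\lim_\U\Pyr(Y_n)$.

Conversely, let $f_n\colon Y_n\to B^N_R$ be $1$-Lipschitz, put $f\coloneqq\lim_\U f_n$, and fix $\eps>0$. Choose $L$ with $\PP(|\tau|<L)>1-\eps$. Partition $B^N_R\times[-L,L]$ into finitely many Borel cells, the $i$th lying within $\eps$ of a point $(v_i,u_i)$ in the maximum norm. Let $C_{i,n}$ be the preimage of this cell under $(f_n,h_n)$. For $i\ne j$, the Lipschitz condition gives
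\[ (C_{i,n}|C_{j,n})\le t_{ij}\coloneqq\tfrac12\bigl(u_i+u_j-\|v_i-v_j\|\bigr)+2\eps. \]
By Lemma~\ref{lem:sep}, some $E_{ij}\in\F_{t_{ij}}$ contains $[C_{i,n}]$ and misses $[C_{j,n}]$. Let $\sE$ list all pairs $(E_{ij},t_{ij})$. For $\omega\in[C_{i,n}]$ and $\omega'\in[C_{j,n}]$,
\[ d_\sE(\omega,\omega')\ge\tau(\omega)+\tau(\omega')-2t_{ij}\ge\|v_i-v_j\|-6\eps\ge\|f(\omega)-f(\omega')\|-8\eps. \]
The inequality between the outer terms also holds when $i=j$. By Lemma~\ref{lem:ext}, there is a $1$-Lipschitz map $G\colon T_\sE\to B^N_R$ with $\|G\circ p_\sE-f\|\le8\eps$ on $\{|\tau|<L\}$. Letting $\eps\to0$ shows that the law of $f$ is a measurement of $\Pyr(\FF)$.
\end{proof}

Distances from base points need not be tight, even after centering. We remove this obstacle by a concentration--compactness decomposition in the manner of Lions \cite{lions}.

\begin{lem}[Recentering]\label{lem:center}
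Let $Y_n$ be $\delta_n$-hyperbolic mm-spaces. There are mm-spaces $Y_n'$ with $\delta_n$-heights $h_n$ such that $\lim_\U h_n$ is almost surely finite and $\lim_\U\Pyr(Y_n')=\lim_\U\Pyr(Y_n)$.
\end{lem}

\begin{proof}
All limits in $n$ are along $\U$, and it suffices to define $Y_n'$ for most $n$. Choose $o_n\in Y_n$, and let $\lambda_n$ be the law of $r_n\coloneqq d(o_n,\cdot)$. Call two real sequences equivalent if their difference has a finite limit. Assign to the class of $(c_n)$ the mass
\[ \lim_{L\to\infty}\lim_\U\lambda_n([c_n-L,c_n+L]). \]
The masses of distinct classes sum to some $p\le1$. Enumerate representatives $(c_{j,n})_n$ of the at most countably many classes of positive mass.

By the diagonal principle, there are $k_n\to\infty$ such that the centers $c_{j,n}$ with $j\le k_n$ are more than $4k_n$ apart, and their closed $2k_n$-neighborhood $W_n$ has mass at most $p+1/k_n$. For these $j$, put $I_{j,n}\coloneqq[c_{j,n}-k_n,c_{j,n}+k_n]$. Both $\bigcup_jI_{j,n}$ and $W_n$ have limit mass $p$. Moreover,
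\[ \eps_n\coloneqq\sup_c\lambda_n([c,c+1]\setminus W_n)\longrightarrow0, \]
because otherwise near-maximizers would define a further class of positive mass.

Choose integers $m_n\le k_n$ with $m_n\to\infty$ and $m_n^2\eps_n\to0$. Divide $\R$ into consecutive intervals of length $m_n$. From $\R\setminus W_n$ delete every $m_n$th interval, choosing the residue class so that the deleted mass is at most $1/m_n$. What remains falls into blocks, each of mass at most $m_n^2\eps_n$. The blocks and the intervals $I_{j,n}$ are mutually at least $m_n$ apart, and their total mass tends to one.

Let $Y_n'$ be the disjoint union of the slabs $r_n^{-1}(I_{j,n})$ and of one new point for each block. Keep the measure on the slabs, give each new point the mass of its block, and normalize. Put $h_n\coloneqq r_n-c_{j,n}$ on the $j$th slab and $h_n\coloneqq0$ at the new points. The new points have limit mass $1-p$, so the definition of $p$ shows that $\lim_\U h_n$ is almost surely finite. Setting $d=+\infty$ between different pieces, define
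\[ d'(x,y)\coloneqq\min\{d(x,y),\,h_n(x)+h_n(y)+4k_n\}. \]
As $h_n+2k_n\ge k_n$ is $1$-Lipschitz for $d$, this is a complete separable metric for which $h_n$ is $1$-Lipschitz. Within the $j$th slab, the new product is the maximum of $-2k_n$ and the old product minus $c_{j,n}$. Between different pieces it is $-2k_n$. Thus $h_n$ is a $\delta_n$-height.

Fix $N$ and $R$. For most $n$, different pieces are more than $2R$ apart in both spaces. A $1$-Lipschitz map $Y_n'\to B^N_R$ then pulls back to a $1$-Lipschitz map on the slabs and the preimages of the blocks, and this extends to $Y_n$. Conversely, given a $1$-Lipschitz map $Y_n\to B^N_R$, keep it on the slabs. The values at the new points are unconstrained. Since their masses tend to zero uniformly, these values can be chosen to approximate the law of the given map over the blocks. The two limits therefore have the same measurements.
\end{proof}

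\begin{proof}[Proof of Theorem~\ref{thm:all}]
Lemma~\ref{lem:center} and Theorem~\ref{thm:limit} show that (i) implies (ii). Proposition~\ref{prop:plane} shows that (ii) implies (iii). Finally, $(\Hyp^2,s_nd)$ is $O(s_n)$-hyperbolic, so (iii) implies (i).
\end{proof}

\section{Shell limits and the effective radius}\label{sec:shell}

Let $\FF$ be a filtration with height. For each rational $q$, fix disjoint versions of the at most countably many atoms of $\F_q$. Put
\[ b(\omega,\omega')\coloneqq\sup\{q\in\mathbb Q\mid\omega\text{ and }\omega'\text{ lie in a common atom of }\F_q\}. \]
For independent $\omega_1,\omega_2,\dots$ of law $\PP$, write $\tau_i\coloneqq\tau(\omega_i)$. The \emph{effective distance matrix} has zero diagonal and entries
\[ \bD^\FF_{ij}\coloneqq\tau_i+\tau_j-2\min\{\tau_i,\tau_j,b(\omega_i,\omega_j)\}\in[0,+\infty]\qquad(i\ne j). \]
It is exchangeable and dissociated. A \emph{test function} is a continuous nondecreasing real function of finitely many entries in $[0,+\infty]$. Expectations of test functions determine the law of an array, since they include all mixed moments of the variables $\bD_{ij}/(1+\bD_{ij})$.

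\begin{lem}[The pyramid determines the effective distances]\label{lem:eff}
Almost surely, $\bD^\FF$ is the increasing limit of the matrices $(d_{\sE_k}(\omega_i,\omega_j))_{i,j}$ for a suitable sequence of lists. Moreover, $\Pyr(\FF)\subset\Pyr_{\le\bD^\FF}$, and every test function $\phi$ satisfies
\begin{equation}\label{eq:sup}
\sup_{Y\in\Pyr(\FF)}\EE\phi(\bD^Y)=\EE\phi(\bD^\FF).
\end{equation}
\end{lem}

\begin{proof}
An event of $\F_t$ does not split an atom of $\F_q$ when $q\ge t$. Hence every list satisfies $b_\sE\ge b$ almost everywhere. For each rational $q$, take the atoms of $\F_q$ and the members of finite $\F_q$-partitions of its atomless part whose largest masses tend to zero. These events separate almost every pair that does not lie in a common atom of $\F_q$. Enumerate them all, each with its time $q$. The initial segments $\sE_k$ satisfy $b_{\sE_k}\downarrow b$ almost everywhere, which proves the first assertion.

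We have also shown that every $T_\sE$ belongs to $\Pyr_{\le\bD^\FF}$. This family is downward closed. It is box closed because couplings on the compact space of arrays have weak limit points, and the entrywise order is closed. This gives the inclusion and one inequality in \eqref{eq:sup}. The trees $T_{\sE_k}$ give the other.
\end{proof}

\begin{prop}[Constant height]\label{prop:const}
If $\tau=0$, then $\bD^\FF$ is a random ultrametric and $\Pyr(\FF)=\Pyr_{\le\bD^\FF}$.
\end{prop}

\begin{proof}
Each $d_\sE=2(-b_\sE)_+$ satisfies the ultrametric inequality, and so does the limit. Let $Y\in\Pyr_{\le\bD^\FF}$. To prove that $Y\in\Pyr(\FF)$, we may assume that $Y=(B^N_R,\lambda)$.

Fix a rational $\eps\in(0,1)$ and an integer $J\ge2$ with $J\eps\ge R$. Put $\mathcal G_j\coloneqq\F_{-j\eps}$ for $1\le j<J$, and $\mathcal G_J\coloneqq\{\emptyset,\Omega\}$. Choose nested versions of their atoms. The \emph{type} of $\omega$ is the pair $(j,A)$, where $j$ is the least index such that $\omega$ lies in an atom of $\mathcal G_j$, and $A$ is that atom. There are countably many types, and the type determines all the atoms containing $\omega$. For $j\ge2$, the points of type $(j,A)$ form an event of $\mathcal G_{j-1}$ on which $\mathcal G_{j-1}$ is atomless.

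By gluing couplings, we can realize a sample $(y_i)$ from $\lambda$ together with the types of a sample $(\omega_i)$ so that
\begin{equation}\label{eq:types}
\|y_i-y_{i'}\|\le2l\eps\quad\text{whenever $\omega_i,\omega_{i'}$ lie in a common atom of }\mathcal G_l.
\end{equation}
For $l=J$ this holds because $2R\le2J\eps$. Select finitely many types of positive mass whose union $S$ has mass greater than $1-\eps$. By the law of large numbers, we can fix a realization and an integer $k$ with three properties. The empirical law of $y_1,\dots,y_k$ is within $\eps$ of $\lambda$. Every selected type occurs among the first $k$ indices. The frequencies of the selected types differ from their masses by less than $\eps$ in total.

Define $\iota\colon S\to\{1,\dots,k\}$ as follows. On a selected type $(j,A)$ with $j\ge2$, let $\iota$ be $\mathcal G_{j-1}$-measurable and uniformly distributed over the indices of that type. On a type $(1,A)$, let $\iota$ be one fixed index of that type; by \eqref{eq:types}, all its sample points are within $2\eps$ of each other. The law of $g\coloneqq y_\iota$, extended by a constant outside $S$, is then within Prokhorov distance $O(\eps)$ of $\lambda$.

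Form a list $\sE$ from two kinds of events. Take the level sets of $\iota$ in the selected types $(j,A)$ with $j\ge2$, with time $-(j-1)\eps$. For each $l<J$, take also the atoms of $\mathcal G_l$ that meet $S$, with time $-l\eps$.

Let $\omega,\omega'\in S$ satisfy $\iota(\omega)\ne\iota(\omega')$, and let $l$ be the least index for which they share an atom of $\mathcal G_l$. Then $l\ge2$, and $\|g(\omega)-g(\omega')\|\le2l\eps$ by \eqref{eq:types}. If one of the two points lies in an atom of $\mathcal G_{l-1}$, that atom separates them. Otherwise they have the same type $(l,A)$, and a level set of $\iota$ separates them. In both cases $d_\sE(\omega,\omega')\ge2(l-1)\eps$. By Lemma~\ref{lem:ext}, $g$ is within $2\eps$ on $S$ of a $1$-Lipschitz function of $p_\sE$. Letting $\eps\to0$ shows that $\lambda$ is a measurement of $\Pyr(\FF)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shell}]
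The heights $d(o_n,\cdot)-c_n$ have limit $\tau=0$. By Theorem~\ref{thm:limit} and Proposition~\ref{prop:const}, every subsequential limit has the stated form. We claim that every dissociated exchangeable random ultrametric $\bD$ has the law of $\bD^\FF$ for some $\FF$ with $\tau=0$. Given this, $\Pyr_{\le\bD}=\Pyr(\FF)$, so uniqueness follows from \eqref{eq:sup} and realization from Proposition~\ref{prop:plane}.

Let $Z_n$ be $\{1,\dots,n\}$ with the uniform measure and the distance $\min\{\bD,n\}$, identifying points at distance zero. The average of a test function $\phi$ over all tuples in $\{1,\dots,n\}$ has mean tending to $\EE\phi(\bD)$ by exchangeability. Its variance is $O(1/n)$ by dissociation. We can therefore fix deterministic realizations $Z_n$ with $\bD^{Z_n}\to\bD$ in law.

The zero function is a $0$-height on $Z_n$. Theorem~\ref{thm:limit} gives $\lim_\U\Pyr(Z_n)=\Pyr(\FF)$ with $\tau=0$. Along a subsequence, each member of this pyramid is a box limit of spaces dominated by $Z_n$. Hence $\EE\phi(\bD^\FF)\le\EE\phi(\bD)$ by \eqref{eq:sup}.

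For the reverse inequality, fix a finite set $Q\subset(0,\infty)$ and $\eps>0$. For $q\in Q$, the closed $q$-balls partition $Z_n$. Merge them into at most $1+1/\eps$ groups, each of which is a single ball or has mass at most $2\eps$. Number the groups, allowing empty ones. Their ultraproducts belong to $\F_{-q/2}$, and we let $\sE$ list them for all $q\in Q$.

For two independent points of $Z_n$, the probability of lying in the same group but in different $q$-balls is at most $2\eps$. So, outside probability $2\eps|Q|$, the largest $q\in Q$ at which their groups differ is the largest element of $Q$ strictly below their distance. Here both are read as $0$ if there is no such element. The matrix of the former quantities converges in law along $\U$ to $\bD^{T_\sE}$. Choose $Q$ sufficiently dense in the compact interval $[0,+\infty]$, and then $\eps$ small. Uniform continuity of $\phi$ and \eqref{eq:sup} give $\EE\phi(\bD^\FF)\ge\EE\phi(\bD)$, which proves the claim.
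\end{proof}

\begin{rem}[Nonconstant height]
In general $\bD^\FF$ does not determine $\Pyr(\FF)$. Let $\tau$ be uniform on $\{1,2\}$ and independent of an atomless $\sigma$-algebra $\mathcal A$. Let $\F_t$ be trivial for $t<0$. For $t\ge0$, take either $\F_t=\mathcal A$ or $\F_t=\mathcal A\vee\sigma(\tau)$. In both cases $\bD^\FF_{ij}=\tau_i+\tau_j$. The second pyramid contains two equally weighted points at distance $3$. The first does not: each of its real measurements is the average of two laws that can be coupled within distance $1$, one of them carried by an interval of length $2$.
\end{rem}

We return to the manifolds $M_n$. They are CAT$(-1)$, hence $\delta_0$-hyperbolic for a universal $\delta_0$ \cite{bh}. For the height $d(o_n,\cdot)$, the product $(\xi(r)|\eta(r'))$ is nondecreasing in $r$ and $r'$, with limit $-\log\varrho(\xi,\eta)$. Also $(\xi(r)|\xi(t))=r$ for $t\ge r$. Two applications of \eqref{eq:hyp} show that $(\xi(r)|\eta(r'))$ is within $2\delta_0$ of $\min\{r,r',-\log\varrho(\xi,\eta)\}$. On $s_nX_n$ we use the height $h_n\coloneqq s_n(d(o_n,\cdot)-\rho_n)$. Points $x,y$ with directions $\xi,\eta$ then satisfy
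\begin{equation}\label{eq:polar}
(x|y)=\min\bigl\{h_n(x),\,h_n(y),\,-s_n(\rho_n+\log\varrho(\xi,\eta))\bigr\}+O(s_n),
\end{equation}
with a universal constant.

\begin{lem}[Atoms and angular concentration]\label{lem:atoms}
Assume $s_n\to0$, \eqref{eq:S}, and $\lim_\U s_n\rho_n>0$. Let $m(t)$ be the largest mass of an atom of $\F_t$, or $0$ if there is none. Put
\[ \alpha(\kappa)\coloneqq\lim_\U s_n\bigl(\rho_n+\log\ObsDiam(\Theta_n;-\kappa)\bigr)\in[-\infty,+\infty]. \]
Let $t<0$ and $0<\kappa<1$. If $m(t)>1-\kappa$, then $\alpha(\kappa)\le-t$. If $m(t)<1-\kappa$, then $\alpha(\kappa)\ge-t$.
\end{lem}

\begin{proof}
The hypotheses give $\lim_\U\mu_n(\{o_n\})=0$. We may thus discard $o_n$ and view functions of the direction as functions on $M_n$. Put $\ell_n(t)\coloneqq\exp(-\rho_n-t/s_n)$.

Let $E=[E_n]$ be an atom of mass greater than $1-\kappa$. Choose $1$-Lipschitz functions $f_n$ on $\Theta_n$ that attain at least half the observable diameter, and let $c_n$ be a median of $f_n$ on $E_n$. By \eqref{eq:polar}, the sets $\{f_n\le c_n\}$ and $\{f_n\ge c_n+\ell_n(t)\}$ have product at most $t+O(s_n)$. Lemma~\ref{lem:sep} gives an event of $\F_t$ that contains the first ultraproduct and misses the second. It meets $E$ in positive measure, so it contains $E$ up to a null set. The same argument applies to $-f_n$. Hence $\{|f_n-c_n|\le\ell_n(t)\}$ has limit mass greater than $1-\kappa$. For most $n$ the observable diameter is then at most $4\ell_n(t)$, so $\alpha(\kappa)\le-t$.

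If $m(t)<1-\kappa$, partition $\Omega$ into finitely many events $E_1,\dots,E_k\in\F_t$ of mass less than $1-\kappa$. Intersecting their representatives in \eqref{eq:Ft} gives disjoint sets $A_{i,n}$ representing $E_i$, with $\lim_\U(A_{i,n}|A_{j,n})\le t$ for $i\ne j$. Fix $t'\in(t,0)$ and remove the points with $h_n\le t'$, which have limit mass zero. By \eqref{eq:polar}, for most $n$ the direction sets of the $A_{i,n}$ are mutually at least $\ell_n(t')$ apart. The function equal to $i\ell_n(t')/k$ on the $i$th direction set extends to a $1$-Lipschitz function on $\Theta_n$. For most $n$, every interval of mass at least $1-\kappa$ contains two of these values. Thus $\alpha(\kappa)\ge-t'$, and we let $t'\downarrow t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first note that, for any $\FF$,
\begin{equation}\label{eq:const}
\Pyr(\FF)=\Pyr_{\le2a}\quad\Longrightarrow\quad\bD^\FF_{12}=2a\ \text{ almost surely}.
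\end{equation}
Indeed, regular simplices with many vertices show that the supremum of $\EE\phi(\bD^Y_{12})$ over $\Pyr_{\le2a}$ is $\phi(2a)$, and \eqref{eq:sup} applies.

Suppose that $(\rho_n)$ satisfies \eqref{eq:S}. We prove that the pyramid convergence is equivalent to \eqref{eq:A}. It is enough to do so along each $\U$. If $\lim_\U s_n\rho_n=0$, the spaces collapse to a point and the left side of \eqref{eq:A} has limit zero. Both statements then mean that $a=0$.

Otherwise, the left side of \eqref{eq:A} has limit $\alpha(\kappa)_+$. By Theorem~\ref{thm:limit}, Proposition~\ref{prop:const} and \eqref{eq:const}, the limit pyramid is $\Pyr_{\le2a}$ exactly when $\bD^\FF_{12}=2(-b)_+$ equals $2a$ almost surely. This is equivalent to
\begin{equation}\label{eq:jump}
m(t)=1\quad(t<-a),\qquad m(t)=0\quad(-a<t<0).
\end{equation}
If \eqref{eq:jump} holds, Lemma~\ref{lem:atoms} gives $\alpha(\kappa)\le a$, and also $\alpha(\kappa)\ge a$ when $a>0$. Thus $\alpha(\kappa)_+=a$. Conversely, suppose that $\alpha(\kappa)_+=a$ for all $\kappa$. The lemma gives $m(t)\ge1-\kappa$ for $t<-a$ and $m(t)\le1-\kappa$ for $-a<t<0$. Since $\kappa$ is arbitrary, \eqref{eq:jump} follows.

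It remains to show that $\Pyr(s_nX_n)\to\Pyr_{\le2a}$ forces \eqref{eq:S} when $\rho_n$ is a median of $\mathbf R_n$. Fix $\U$ and put $\tau\coloneqq\lim_\U h_n$, which has median $0$. The law of $\tau$ truncated to $[-2a-1,2a+1]$ is a measurement of $\Pyr_{\le2a}$. Its support has diameter at most $2a$, so $|\tau|\le2a$ almost surely. Theorem~\ref{thm:limit} therefore applies, and \eqref{eq:const} gives $\bD^\FF_{ij}=2a$ for $i\ne j$.

The numbers $g_{ij}\coloneqq\frac12(\tau_i+\tau_j-\bD^\FF_{ij})$ satisfy $g_{23}\ge\min\{g_{12},g_{13}\}$. This holds with $d_\sE$ in place of $\bD^\FF$, and it passes to the limit by Lemma~\ref{lem:eff}. Substituting $\bD^\FF_{ij}=2a$ yields $\tau_1\le\max\{\tau_2,\tau_3\}$ almost surely. For independent copies of $\tau$, this is possible only if $\tau$ is constant. Hence $\tau=0$ for every $\U$, which is \eqref{eq:S}.
\end{proof}

\section{Entropy bounds and rank-one spaces}\label{sec:angular}

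Let $\sigma$ be the uniform probability measure on $\Sph^{n-1}$, $n\ge3$. Put $H(\nu)\coloneqq\int\log(d\nu/d\sigma)\,d\nu$, with the value $+\infty$ if there is no density. Under $\sigma$, each coordinate has density proportional to $(1-x^2)^{(n-3)/2}$, and this density is bounded by $C\sqrt n$.

We need two inequalities. L\'evy's inequality states that a $1$-Lipschitz function deviates from its median by at least $u$ with $\sigma$-probability at most $2e^{-(n-2)u^2/2}$. The theorem of Carlen, Lieb and Loss \cite{cll} states that the entropies of the $n$ coordinate marginals of $\nu$, relative to those of $\sigma$, sum to at most $2H(\nu)$.

\begin{thm}[Optimal entropy condition]\label{thm:entropy}
Let $M_n=\Hyp^n$ and $s_n\to0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that \eqref{eq:S} and \eqref{eq:Y} hold, and that $H_n\coloneqq H(\nu_n)$ satisfies
\begin{equation}\label{eq:ent}
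s_n\bigl(\log(1+H_n)+H_n/n\bigr)\longrightarrow0.
\end{equation}
Then $\Pyr(s_nX_n)\to\Pyr_{\le2a_+}$.
\item Suppose that \eqref{eq:ent} fails with numbers $K_n\ge0$ in place of $H_n$. Then there are measures on spheres of radii $\rho_n$, satisfying \eqref{eq:Y} with $a=1$ and $H(\nu_n)\le K_n$, such that $\Pyr(s_nX_n)$ does not converge to $\Pyr_{\le2}$.
\end{enumerate}
\end{thm}

\begin{proof}
For (i), by Theorem~\ref{thm:main} it suffices to prove
\begin{equation}\label{eq:twosided}
c_\kappa\exp\Bigl(-\frac{2H_n}{(1-\kappa)n}\Bigr)\le\sqrt n\,\ObsDiam(\Theta_n;-\kappa)\le C_\kappa\sqrt{1+H_n}.
\end{equation}
Passing to a two-set partition does not increase relative entropy. Hence every Borel set $B$ satisfies
\begin{equation}\label{eq:twoset}
\nu_n(B)\log\frac1{\sigma(B)}\le H_n+\log2.
\end{equation}
Together with L\'evy's inequality, this shows that a $1$-Lipschitz function is within $C_\kappa\sqrt{(1+H_n)/n}$ of its $\sigma$-median outside $\nu_n$-mass $\kappa$. The upper bound follows.

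Suppose that the observable diameter is less than $\ell/\sqrt n$. Each coordinate then lies, with $\nu_n$-probability at least $1-\kappa$, in an interval of length $2\ell/\sqrt n$. Such an interval has $\sigma$-probability at most $C\ell$. Some coordinate marginal has relative entropy at most $2H_n/n$. Inequality \eqref{eq:twoset} for that marginal gives
\[ (1-\kappa)\log\frac1{C\ell}\le\frac{2H_n}n+\log2, \]
which proves the lower bound.

For (ii), define $\rho_n$ by $\sinh\rho_n=\sqrt n\,e^{1/s_n}$. There are $c\in(0,1)$ and a subsequence on which one of the following two cases holds. We define $\nu_n$ for its large terms, and take $\nu_n=\sigma$ for all other $n$.

Suppose first that $s_nK_n/n\ge c$. Put $\ell\coloneqq e^{-c/(2s_n)}$, and let $\nu_n$ be the image of $\sigma$ under
\[ (\xi_1,z)\longmapsto\bigl(\sqrt{1-\ell^2|z|^2},\,\ell z\bigr),\qquad z\in\R^{n-1}. \]
The density of $\nu_n$ at the image of $(\xi_1,z)$ is at most $2\ell^{1-n}/|\xi_1|$. Therefore
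\[ H(\nu_n)\le\frac{cn}{2s_n}+O(\log n)\le K_n. \]
The map is $2\ell$-Lipschitz, so the observable diameter is $O_\kappa(\ell/\sqrt n)$. The left side of \eqref{eq:A} is at most $1-c/2+o(1)$.

Suppose instead that $s_nK_n/n\to0$ and $s_n\log(1+K_n)\ge c$. Then $s_n\log n\ge c-o(1)$, so $w\coloneqq e^{c/(4s_n)}$ satisfies $w^2=o(n)$. Let $\nu_n$ be $\sigma$ conditioned on $\sqrt n\,|\xi_1|\ge w$. Integrating the density of $\sqrt n\,\xi_1$ over $[w,w+1]$ gives $H(\nu_n)\le Cw^2\le K_n$. The function $\xi_1/2$ shows that $\ObsDiam(\Theta_n;-1/3)\ge w/\sqrt n$. For $\kappa=1/3$, the left side of \eqref{eq:A} is at least $1+c/4$.

In both cases Theorem~\ref{thm:main} excludes convergence to $\Pyr_{\le2}$.
\end{proof}

\begin{thm}[Complex and quaternionic hyperbolic spaces]\label{thm:rankone}
Let $M_n$ be hyperbolic $n$-space over the complex numbers or the quaternions, normalized to have curvature in $[-4,-1]$. Suppose that $\nu_n$ is uniform and $s_n\to0$. Then \eqref{eq:S} and \eqref{eq:Y} imply $\Pyr(s_nX_n)\to\Pyr_{\le2a_+}$.
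\end{thm}

\begin{proof}
Let $\mathbb K$ be the scalars and $\beta\coloneqq\dim_\R\mathbb K$. Directions are unit vectors of $\mathbb K^n$. The distance formula \cite[Chapter~II.10]{bh}
\[ \cosh d(\xi(t),\eta(t))=\bigl|\cosh^2t-\sinh^2t\,\langle\xi,\eta\rangle\bigr| \]
gives $\varrho(\xi,\eta)^2=|1-\langle\xi,\eta\rangle|/2$. In particular $\varrho\ge|\xi-\eta|/2$, and a real coordinate shows that $\ObsDiam(\Theta_n;-\kappa)\ge c_\kappa/\sqrt n$.

Let $f$ be $1$-Lipschitz for $\varrho$. To bound its variance, we may assume that it is smooth, by convolution over the unitary group of $\mathbb K^n$. If a unit vector $v$ is $\mathbb K$-orthogonal to $\xi$, then $\varrho(\xi,\xi\cos t+v\sin t)=|\sin(t/2)|$. So the component of $\nabla f$ orthogonal to the Hopf fibers has norm at most $1/2$.

The energy of this component is the full Dirichlet energy minus the energy along the fibers. Both forms are orthogonal sums over the spaces of spherical harmonics, because scalar multiplication preserves those spaces. In degree $k\ge1$, the full energy is $k(k+\beta n-2)$ times the squared $L^2$ norm. Each fiber is a great sphere $\Sph^{\beta-1}$, on which the harmonic restricts to a polynomial of degree at most $k$. The fiber energy is thus at most $k(k+\beta-2)$ times the squared norm. The difference of the two factors is $k\beta(n-1)$, and hence
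\[ \Var f\le\frac1{4\beta(n-1)}. \]
Chebyshev's inequality gives $\ObsDiam(\Theta_n;-\kappa)\le C_\kappa/\sqrt n$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Wrapped log-concave measures and their phase transition}\label{sec:logconcave}

Let $\mathbf V_n$ be a centered log-concave random vector in $T_o\Hyp^n$ with covariance $\Sigma_n\ne0$, and let $X_n$ be $\Hyp^n$ with the law of $\exp_o\mathbf V_n$. With $\|\cdot\|$ the operator norm, put
\[ \rho_n\coloneqq\sqrt{\tr\Sigma_n},\qquad N_n\coloneqq\frac{\tr\Sigma_n}{\|\Sigma_n\|},\qquad L_n\coloneqq\log\frac{\sinh\rho_n}{\sqrt{N_n}}. \]
The number $N_n$ is the effective rank. Let $e_n$ be a unit eigenvector for the largest eigenvalue, and let $u_n$ be the signed distance from the totally geodesic hyperplane through $o$ normal to $e_n$.

We use the recent solution of the Kannan--Lov\'asz--Simonovits conjecture, as presented by Bizeul, Klartag and Lehec \cite[Theorem~1.1]{bkl}. It gives a universal constant $C$ such that
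\begin{equation}\label{eq:kls}
\Var f(\mathbf V_n)\le C\|\Sigma_n\|\qquad\text{for every $1$-Lipschitz }f\colon\R^n\to\R.
\end{equation}
For Gaussian vectors this is the classical Poincar\'e inequality. No other section depends on \eqref{eq:kls}.

A sequence of mm-spaces is a \emph{L\'evy family} if its pyramids converge to $\Pyr_{\le0}$. It \emph{infinitely dissipates} if they converge to the pyramid of all mm-spaces. These are equivalent to the usual definitions \cite{shioya}.

\begin{thm}[Effective rank replaces dimension]\label{thm:logconcave}
Assume that $N_n\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $s_n\to0$ and $s_n(L_n)_+\to a<\infty$, then $\Pyr(s_nX_n)\to\Pyr_{\le2a}$, and $s_n|u_n|\to a$ in probability.
\item If $L_n\to+\infty$, then for every positive sequence $(\alpha_n)$, the spaces $\alpha_nX_n$ form a L\'evy family when $\alpha_nL_n\to0$, converge to $\Pyr_{\le2c}$ when $\alpha_nL_n\to c\in(0,\infty)$, and infinitely dissipate when $\alpha_nL_n\to\infty$.
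\end{enumerate}
\end{thm}

\begin{proof}
Here $\mathbf R_n=|\mathbf V_n|$ and $\EE\mathbf R_n^2=\rho_n^2$. By \eqref{eq:kls},
\begin{equation}\label{eq:thin}
\EE\Bigl|\bxi_n-\frac{\mathbf V_n}{\rho_n}\Bigr|^2=\frac{\EE(\mathbf R_n-\rho_n)^2}{\rho_n^2}\le\frac{2\Var\mathbf R_n}{\rho_n^2}\le\frac{2C}{N_n}.
\end{equation}
Extend a $1$-Lipschitz function $f$ on $\Theta_n$ to a $1$-Lipschitz function on $\R^n$. Then \eqref{eq:kls} and \eqref{eq:thin} give $\Var f(\bxi_n)=O(1/N_n)$.

On the other hand, $\langle\mathbf V_n,e_n\rangle/\|\Sigma_n\|^{1/2}$ is log-concave with variance one, so its density is bounded by a universal constant. Since $\mathbf R_n/\rho_n\to1$ in probability, its difference from $\sqrt{N_n}\langle\bxi_n,e_n\rangle$ tends to zero in probability. For every $\kappa\in(0,1)$ and all large $n$, we obtain
\[ c_\kappa N_n^{-1/2}\le\ObsDiam(\Theta_n;-\kappa)\le C_\kappa N_n^{-1/2}. \]
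Under the hypotheses of (i), this proves \eqref{eq:A}.

The inequality $\rho\le1+\log_+\sinh\rho$ gives $s_n\rho_n\le O(1)+\frac12s_n\log N_n$. Thus $s_n\rho_n/\sqrt{N_n}\to0$, and \eqref{eq:thin} implies \eqref{eq:S}. Theorem~\ref{thm:main} yields the pyramid limit.

Moving the random point radially to radius $\rho_n$ changes $u_n$ by at most $|\mathbf R_n-\rho_n|$. At that radius,
\[ |u_n|=\arsinh\bigl(e^{L_n}\sqrt{N_n}\,|\langle\bxi_n,e_n\rangle|\bigr). \]
The logarithm of $\sqrt{N_n}\,|\langle\bxi_n,e_n\rangle|$ is tight by the density and variance bounds above. The displayed quantity therefore differs from $(L_n)_+$ by a tight sequence, which finishes (i).

For (ii), the critical case is (i). In particular $\Pyr(L_n^{-1}X_n)\to\Pyr_{\le2}$. Yokota's criterion \cite[Theorem~6.1 and Lemma~6.2]{yokota} states that, if $\Pyr(t_nX_n)\to\Pyr_{\le D}$ with $0<D<\infty$, then $\alpha_nX_n$ is L\'evy for $\alpha_n/t_n\to0$ and infinitely dissipates for $\alpha_n/t_n\to\infty$. Take $t_n=1/L_n$.
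\end{proof}

For $\Sigma_n=v^2I_n$ with fixed $v>0$, we have $L_n\sim v\sqrt n$. The critical order $n^{-1/2}$ and the limit $\Pyr_{\le2v}$ found in \cite{yokota} for the wrapped Gaussian are thus shared by every wrapped centered log-concave measure with this covariance.

\end{document}
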